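# Multi-Index Transportation Problems with Asteroidal-Free Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**—A class of multi-index transportation problems with integer data is specified by three families of margins: those prescribed exactly, those bounded from both sides, and those carrying costs. We prove a dichotomy for every fixed specification with at least one constrained margin. Either each problem reduces to one min-cost flow problem of size linear in the number of variables and, if feasible, has an integer optimum, or the class represents all rational polytopes and its integer version is strongly NP-hard. The two cases can be distinguished in polynomial time. When all constraints are two-sided, the first case holds exactly when the constrained margins contain no asteroidal triple. For unrestricted costs this becomes the known 2-nesting condition. Assuming FPT ≠ W[1], we also classify recursively enumerable families of specifications with margins of bounded dimension and a growing number of indices.

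## 1. INTRODUCTION

Resource allocation, timetabling and the reconstruction of statistical tables lead to linear programs whose unknowns form a multi-index array and whose constraints concern partial sums, or margins, of that array. With two indices these are network flow problems. With three indices and all two-index margins prescribed, the existence of an integer solution is NP-complete [1, 2], and every rational polytope can be represented in this form [3]. We ask where the boundary between these behaviors lies.

Afraimovich and Prilutskii [4] showed that a problem with two-sided constraints reduces to a min-cost flow problem if its constraint sets are 2-nested, that is, split into two chains under inclusion. The main theorem of Afraimovich [5] states that, for at most three indices and unless P = NP, this condition is also necessary for a polynomial reduction that identifies variables with arcs. He later proved necessity, for the scheme considered in [6], with any number of indices. These theorems concern an unrestricted cost array.

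If the cost is a sum of terms that each involve some of the indices, or if only feasibility is asked for, 2-nesting is no longer the right condition. Problems with decomposition structure are solved in [7, 8] by splitting a flow into cycles, which gives a further sufficient condition. For exactly prescribed margins and no costs, Atserias and Kolaitis [9] proved that integer feasibility is polynomial for acyclic families of margins and NP-complete for the others. For one-index margins, the obstruction to a flow formulation is discussed in [10], and algorithms for the continuous problem with structured costs are given in [11]. We know of no necessary and sufficient condition that covers two-sided constraints together with structured costs, or even integer feasibility under two-sided constraints.

This paper gives such a condition for any fixed number of indices and any combination of exact margins, bounded margins and cost terms (Theorem 1). When it holds, the problem is a min-cost flow problem. When it fails, the integer problem is strongly NP-hard, so the negative result does not depend on a reduction scheme. The theorem of [5] is a special case (Corollary 2). Theorem 2 treats a growing number of indices.

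The proofs use several known ideas. Asteroidal triples come from Lekkerkerker and Boland [12], and we apply Tucker's characterization of the consecutive ones property [13]. Our layered network extends the approach of [7]. Splitting at an exact margin is a form of clique separator decomposition [14]. The hard problems that we embed are those of [1–3].

## 2. MULTI-INDEX PROBLEMS AND THEIR STRUCTURE

Let $V=\{1,\dots,s\}$, and let index $l$ range over a finite nonempty set $J_l$. For $g\subseteq V$ put $E_g=\prod_{l\in g}J_l$. The elements of $E_g$ are called *cells*, and $E_\varnothing$ has one cell. The restriction of a cell $F$ to $g$ is written $F|g$. A *table* on $h\subseteq V$ is a nonnegative real array $x$ on $E_h$. Its *margin* on $g\subseteq h$ is
$$x^g(F)=\sum_{F'\in E_h:\ F'|g=F}x(F'),\qquad F\in E_g .$$

A *structure* $S=(V;\mathcal A,\mathcal B,\mathcal C)$ consists of three families of subsets of $V$, called the *exact*, *bounded* and *cost* sets. The members of $\mathcal A\cup\mathcal B$ are the *constraint sets*. Throughout, $\mathcal A\cap\mathcal B=\varnothing$, there is at least one constraint set, and every index belongs to some set of $S$. The class $W(S)$ consists of the following problems for an unknown table $x$ on $V$:
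$$x^g=a_g,\qquad g\in\mathcal A,\tag{1}$$
$$a_g\le x^g\le b_g,\qquad g\in\mathcal B,\tag{2}$$
$$\sum_{g\in\mathcal C}\ \sum_{F\in E_g}c_g(F)\,x^g(F)\to\min .\tag{3}$$
The sets $J_l$ and the integer arrays $0\le a_g\le b_g$ and $c_g$ form the input. For exact sets we put $b_g=a_g$. The class of the corresponding integer problems is $W_Z(S)$.

Except in Theorem 2, the structure is fixed and implied constants may depend on it. The number of variables $n=|E_V|$ is then polynomial in the length of the input.

In [5], a class $W(M)$ is specified by a family $M$ of sets of summation indices. For $M\ne\varnothing$ it corresponds to
$$\mathcal A=\varnothing,\qquad \mathcal B=\{V\setminus f: f\in M\},\qquad \mathcal C=\{V\}.\tag{4}$$
The convention $|J_l|\ge2$ of [5] is met by the hard instances of Theorem 1.

## 3. REDUCIBILITY AND UNIVERSALITY

By a *flow problem* we mean a min-cost circulation problem with integer costs and integer lower and upper arc bounds. Parallel arcs are allowed. Such a problem is solvable in polynomial time and, if feasible, has an integer optimal solution [15].

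**Definition 1.** The class $W(S)$ is *flow reducible* if from each of its problems one can construct, in $O(n)$ arithmetic operations, a flow problem with $O(n)$ nodes and arcs such that:

— the two problems are both feasible or both infeasible, and their optimal values agree;

— any optimal circulation can be converted in $O(n)$ operations into an optimal table, which is integer if the circulation is.

Unlike [5], this definition does not require each variable to be the flow on an arc.

**Definition 2.** The class $W(S)$ is *universal* if the following holds for every polytope $Q=\{y\ge0: Ay=b\}$ with integer $A,b$. One can construct in polynomial time a problem of $W(S)$, with all cost coefficients in $\{0,1\}$, such that deleting some coordinates maps its feasible solutions of cost zero bijectively onto $Q$, and the integer ones bijectively onto the integer points of $Q$.

A *planar system of order $k$* asks for a table $y$ on $I_1\times\dots\times I_k$ satisfying
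$$y^{\{1,\dots,k\}\setminus\{i\}}=r_i,\qquad i=1,\dots,k,\tag{5}$$
where the $r_i$ are given nonnegative integer arrays. We use two published results about it.

**Theorem A** [1; 2, Theorem 1.1]. *For $k=3$, the existence of an integer solution of (5) is NP-complete, even when the data are written in unary.*

**Theorem B** [3]. *For every polytope $Q$ as in Definition 2, one can construct in polynomial time a planar system of order 3 such that deleting some coordinates maps its solutions bijectively onto $Q$, and its integer solutions bijectively onto the integer points of $Q$.*

## 4. REDUCIBILITY CONDITIONS FOR ARBITRARY STRUCTURES

The graph $G(S)$ has vertex set $V$. Two distinct indices are adjacent if some set of $\mathcal A\cup\mathcal B\cup\mathcal C$ contains both, so every set of $S$ is a clique. A set $P\subseteq V$ is *connected* if it is nonempty and induces a connected subgraph.

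**Definition 3.** An *asteroidal family of order $k\ge3$* consists of constraint sets $g_1,\dots,g_k$ and connected sets $P_1,\dots,P_k$ such that
$$g_i\cap P_j=\varnothing\iff i=j .$$
It is *hollow* if no exact set meets all of $P_1,\dots,P_k$. A family of order 3 is an *asteroidal triple*.

Thus three constraint sets form an asteroidal triple when any two of them are joined by a path of $G(S)$ that avoids the third.

**Definition 4.** A *layering* of $S$ is a sequence $h_1,\dots,h_t$ of subsets of $V$ such that:

— for each $v\in V$, the numbers $i$ with $v\in h_i$ form a nonempty interval;

— every constraint set is equal to a term of the sequence;

— every cost set is contained in a term.

The first lemma is standard; compare [9, Lemma 2].

**Lemma 1.** *Let tables on $h$ and $h'$ have the same margin on $h\cap h'$. Then they are margins of one table on $h\cup h'$, which can be found in $O(|E_{h\cup h'}|)$ operations. This table is integer if the given tables are, and it has no more nonzero entries than the two together.*

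**Lemma 2.** *If $S$ has a layering, then $W(S)$ is flow reducible.*

**Lemma 3.** *A structure has a layering if and only if it has no asteroidal triple. When a layering exists, one can be found in time polynomial in the size of the structure.*

An exact set $e$ permits two simplifications.

*Deletion.* If another constraint set is contained in $e$, remove it from $\mathcal A\cup\mathcal B$.

*Splitting.* Suppose $V\setminus e$ is partitioned into nonempty sets $K,K'$ with no edge between them. Replace $S$ by two structures. The first has index set $e\cup K$ and keeps all sets contained in $e\cup K$. The second has index set $e\cup K'$ and keeps the exact set $e$ and all sets that meet $K'$.

A structure admitting neither operation is *reduced*. Apply the operations in any order until all structures are reduced, and call the results the *pieces* of $S$.

**Lemma 4.** *The pieces are obtained in time polynomial in the size of $S$, and have the following properties.*

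(i) *If a piece has index set $V'$, its graph is the subgraph of $G(S)$ induced by $V'$. For every exact set $e$ of $S$, the set $e\cap V'$ lies in an exact set of the piece. Every hollow asteroidal family of the piece is a hollow asteroidal family of $S$.*

(ii) *A problem of $W(S)$ is either found infeasible at a deletion or separates into independent problems, one for each piece. In the latter case it is feasible exactly when they all are, its optimal value is the sum of theirs, and Lemma 1 combines their optimal solutions into an optimal solution.*

**Lemma 5.** *A reduced structure with an asteroidal triple has a hollow asteroidal family.*

**Lemma 6.** *If $S$ has a hollow asteroidal family, then $W(S)$ is universal and $W_Z(S)$ is strongly NP-hard.*

Together these lemmas give the main result.

**Theorem 1.** *For every structure $S$ the following are equivalent:*

(a) *$S$ has no hollow asteroidal family;*

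(b) *no piece of $S$ has an asteroidal triple;*

(c) *$W(S)$ is flow reducible;*

(d) *every feasible problem of $W(S)$ has an integer optimal solution.*

*If these conditions hold, $W_Z(S)$ is solvable in polynomial time. If they fail, $W(S)$ is universal and $W_Z(S)$ is strongly NP-hard. The conditions can be tested in time polynomial in the size of $S$.*

No complexity hypothesis is used in the theorem. For two-sided constraints the criterion is simpler.

**Corollary 1.** *Let $\mathcal A=\varnothing$. Then conditions (a)–(d) hold if and only if $S$ has no asteroidal triple. If also $\mathcal C=\varnothing$, they hold if and only if $\mathcal B$ can be ordered so that the sets containing any given index are consecutive; when no such order exists, integer feasibility is strongly NP-complete.*

**Corollary 2.** *Let $s$ be arbitrary and $M\neq\varnothing$. If $M$ is 2-nested, then $W(M)$ is flow reducible. Otherwise $W(M)$ is universal, $W_Z(M)$ is strongly NP-hard, and $W(M)$ has no reduction to flows that identifies variables with arcs in the sense of [5].*

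The assertions about reducibility in Corollary 2 recover the results of [4–6].

Finally, let the structure be part of the input. A table may then have exponentially many cells, so we output the list of its nonzero entries.

**Theorem 2.** *Let $\mathcal S$ be a recursively enumerable class of structures whose sets have at most $\rho$ elements, where $\rho$ is a constant. If no $S\in\mathcal S$ has a hollow asteroidal family and the graphs $G(S)$ have bounded treewidth, then the integer problem (1)–(3) for $S\in\mathcal S$ is solvable in polynomial time. In every other case it is not, unless FPT = W[1].*

## 5. NUMERICAL EXAMPLES

Here $s=4$, and a set such as $\{1,2\}$ is written $12$.

**Example 1.** Let $\mathcal A=\varnothing$, $\mathcal B=\{12,23,34\}$ and $\mathcal C=\{123,234\}$. The constraints are not 2-nested. Nevertheless $12,123,23,234,34$ is a layering, so the class is flow reducible. If instead $\mathcal C=\{14\}$, the connected sets $3,14,2$ make $12,23,34$ an asteroidal triple, and the integer problem is strongly NP-hard.

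**Example 2.** Let $\mathcal C=\{14,24,34\}$, with constraint sets $1,2,3,4$. If all four are exact, splitting at $4$ leaves three ordinary transportation problems. Now make only the set $4$ bounded. Then $g_i=\{i\}$ and $P_i=V\setminus\{i\}$, $i=1,2,3$, form a hollow triple.

For a concrete instance take $J_1=J_2=J_3=\{0,1\}$ and $J_4=\{000,011,101,110\}$. Prescribe the first three margins to be $(1,1)$, and bound each entry of the fourth by $[0,1]$. Let $c_{\{l,4\}}(j,w)$ be $0$ if $w_l=j$ and $1$ otherwise. Mass $1/2$ on each of the four cells $(w_1,w_2,w_3,w)$ has cost $0$. An integer solution uses two complementary words $j_1j_2j_3$. One of them has odd weight, so the cost is at least $1$.

**Example 3.** Let $\mathcal A=\mathcal C=\varnothing$ and $\mathcal B=\{14,24,34,1,2,3\}$. This family is acyclic, so feasibility would be polynomial with exact margins [9]. With two-sided bounds, $1,2,3$ is an asteroidal triple and integer feasibility is strongly NP-complete. After the set $3$ is removed, the layering $1,14,34,24,2$ gives a flow problem.

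**Example 4.** Let $\mathcal A$ consist of all three-element sets, and let $\mathcal B=\mathcal C=\varnothing$. Any three nonempty sets are met by one exact set, so no triple is hollow. However, $g_i=V\setminus\{i\}$ and $P_i=\{i\}$ form a hollow family of order 4. Thus condition (a) cannot be restricted to triples.

## 6. CONCLUSION

For every fixed structure of exact margins, two-sided bounds and cost terms, the problem is either a flow problem or universal. In particular, unless P = NP, every such class whose integer version is polynomially solvable is already solved by a single flow computation. The 2-nesting condition is the form this criterion takes when all constraints are two-sided and the cost array is unrestricted.

We have not classified structures in which some margins are bounded from one side only. The restriction on the size of the sets in Theorem 2 also remains to be removed.

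## APPENDIX

**Proof of Lemma 1.** Fix a cell of $E_{h\cap h'}$. The entries of the two tables that extend this cell have equal sums. Regard them as the supplies and demands of a two-index transportation problem, and apply the north-west corner rule. The rule preserves integrality, and each nonzero entry it writes exhausts a nonzero supply or demand. Doing this for every cell of $E_{h\cap h'}$ gives the required table. ∎

**Proof of Lemma 2.** Let $h_1,\dots,h_t$ be a layering. Put $d_0=d_t=\varnothing$ and $d_i=h_i\cap h_{i+1}$ for $0<i<t$. Assign each constraint set to one term equal to it, and each cost set to one term containing it. Let $\beta$ be the sum of the entries of $b_g$ for one constraint set $g$. The total mass of a feasible table is at most $\beta$.

The nodes of the network are the pairs $(i,F)$ with $0\le i\le t$ and $F\in E_{d_i}$. For each $i\ge1$ and $F\in E_{h_i}$, introduce an arc of *layer* $i$ from $(i-1,F|d_{i-1})$ to $(i,F|d_i)$. Its bounds are $[a_g(F),b_g(F)]$ if a constraint set $g$ is assigned to term $i$, and $[0,\beta]$ otherwise. Its cost is $\sum c_g(F|g)$, summed over the cost sets assigned to term $i$. Add a return arc from the single node of level $t$ to the single node of level $0$, with bounds $[0,\beta]$ and cost $0$. The network has $O(tn)$ nodes and arcs.

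The flows in layer $i$ form a table $y_i$ on $h_i$. Conservation at level $i$, for $0<i<t$, says that
$$y_i^{d_i}=y_{i+1}^{d_i}.$$
Hence a feasible table $x$ gives the feasible circulation $y_i=x^{h_i}$, of the same cost.

Conversely, take a feasible circulation. The interval property gives $(h_1\cup\dots\cup h_i)\cap h_{i+1}=d_i$. We can therefore apply Lemma 1 successively and obtain a table $x$ on $V$ with $x^{h_i}=y_i$ for all $i$. It satisfies (1) and (2), has the same cost as the circulation, and is integer if the circulation is. ∎

**Proof of Lemma 3.** Suppose a layering exists. Adjacent indices occur together in a term, so the terms meeting a connected set form an interval. Among three constraint sets, one stands between the other two in the layering. It meets every connected set that meets those two. Hence there is no asteroidal triple.

For the converse we use Tucker's theorem [13]: *one side $X$ of a bipartite graph can be ordered so that the neighborhood of every vertex of the other side is an interval, if and only if there are no three vertices of $X$ any two of which are joined by a path containing no neighbor of the third.* Such an order can be found in polynomial time [16].

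Let $U$ be the union of the constraint sets. For a component $D$ of $G(S)-U$, let $\Gamma(D)\subseteq U$ be the set of its neighbors. Let $\mathcal Y$ consist of the following connected sets:

— $\{u\}$, for $u\in U$;

— $\{u,v\}$, for adjacent $u,v\in U$;

— $D\cup\{u,v\}$, for each component $D$ and $u,v\in\Gamma(D)$.

Form the bipartite graph in which a constraint set is joined to the members of $\mathcal Y$ that it meets.

Consider a path in this graph between two constraint sets that contains no neighbor of a third. Consecutive members of $\mathcal Y$ on the path meet a common constraint set, which is a clique. Their union along the whole path is therefore connected, meets the two ends, and misses the third set. So a triple of the kind in Tucker's theorem would give an asteroidal triple of $S$.

If $S$ has none, we can order the constraint sets as $g_1,\dots,g_m$ so that each member of $\mathcal Y$ meets an interval of them. Put $g_0=g_{m+1}=\varnothing$. For $v\in U$, let $[p_v,p'_v]$ be the interval of those $i$ with $v\in g_i$, and put
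$$R_v=[p_v-1,\,p'_v]=\{i\in[0,m]: v\in g_i\cup g_{i+1}\}.$$

Let $Z$ be either a cost set contained in $U$ or a set $\Gamma(D)$. For any $u,v\in Z$, some member of $\mathcal Y$ intersects $U$ exactly in $\{u,v\}$. Thus $[p_u,p'_u]\cup[p_v,p'_v]$ is an interval of integers, and $R_u\cap R_v\ne\varnothing$. Pairwise intersecting intervals have a common point. Consequently $Z\subseteq g_i\cup g_{i+1}$ for some $i\in[0,m]$.

Assign each component $D$ to one $i$ with $\Gamma(D)\subseteq g_i\cup g_{i+1}$, and let $D_i$ be the union of the components assigned to $i$. With $q_i=g_i\cup g_{i+1}\cup D_i$, consider the sequence
$$q_0,\ g_1,\ q_1,\ \dots,\ g_m,\ q_m.\tag{A.1}$$
An index $v\in U$ occurs exactly in the terms from $q_{p_v-1}$ to $q_{p'_v}$. An index outside $U$ occurs once. A cost set contained in $U$ lies in some $q_i$, as shown above. A cost set meeting a component $D$ is a clique, so it lies in $D\cup\Gamma(D)$ and hence in some $q_i$. Therefore (A.1) is a layering, and all steps of its construction take polynomial time. ∎

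**Proof of Lemma 4.** Count the nonadjacent pairs of indices in each current structure and add the counts. A deletion does not change the graph. In a splitting, no nonadjacent pair belongs to both parts, because $e$ is a clique, and the pairs in $K\times K'$ disappear. There are therefore at most $s(s-1)/2$ splittings. Each splitting adds one copy of a set and each deletion removes a set, so the number of operations is polynomial. An applicable operation is found by testing inclusions and connectivity.

(i) The first two assertions are preserved under composition, so it suffices to check them for one operation. For a deletion they follow because the removed set lies in $e$. In a splitting, no set meets both $K$ and $K'$. Edges inside $e$ survive in both parts, and a set meeting $K$ or $K'$ goes to the corresponding part. Thus both graphs are induced subgraphs. An exact set absent from a part intersects its index set only within $e$, and $e$ is exact in that part.

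The constraint sets of a piece are constraint sets of $S$, so an asteroidal family of the piece is one of $S$. If an exact set of $S$ met all its sets $P_j\subseteq V'$, then an exact set of the piece would meet them too. This proves the last assertion.

(ii) If $g\subseteq e$, condition (1) for $e$ forces $x^g=a_e^g$. The constraint on $g$ is therefore either redundant or impossible, and this can be checked directly.

In a splitting, every constraint is inherited by a part, and every cost term by exactly one part. A feasible table gives feasible margins on $e\cup K$ and $e\cup K'$, whose costs add up to its own. Conversely, feasible tables of the two parts both have margin $a_e$ on $e$. Lemma 1 combines them into a feasible table whose cost is the sum of theirs. Induction on the number of operations completes the proof. ∎

**Proof of Lemma 5.** The sets $g_i$ of an asteroidal family are distinct, so there is a family of maximum order $k\geq 3$. Suppose an exact set $e$ meets all of $P_1,\dots,P_k$. Since $g_i$ misses $P_i$, we have $e\ne g_i$ for every $i$.

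No deletion applies, so each $g_i$ meets $V\setminus e$. No splitting applies, so this nonempty set is connected. Adding $g_{k+1}=e$ and $P_{k+1}=V\setminus e$ gives an asteroidal family of order $k+1$, a contradiction. The family of maximum order is therefore hollow. ∎

**Proof of Lemma 6.** Let $g_1,\dots,g_k$, $P_1,\dots,P_k$ be a hollow family. We first raise the order of a planar system from 3 to $k$, and then embed the result in $W(S)$.

*Raising the order.* We use the familiar device of a complementary layer (compare [2, 9]). Given (5) of some order $p$, let $\gamma$ be the largest entry of $r_1,\dots,r_p$. Every entry of a solution is at most $\gamma$. Add an index with $I_{p+1}=\{1,2\}$, and prescribe
$$r'_{p+1}\equiv\gamma,\qquad r'_i(F,1)=r_i(F),\qquad r'_i(F,2)=|I_i|\gamma-r_i(F)\quad(i\le p).$$
These are nonnegative integers. The solutions of the new system are exactly the tables with $y'(z,1)=y(z)$ and $y'(z,2)=\gamma-y(z)$, where $y$ solves the old system. Since $k$ is fixed, repeating this step shows that Theorems A and B hold for order $k$.

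*Index ranges.* Take a system (5) of order $k$. For $T\subseteq\{1,\dots,k\}$ put $I_T=\prod_{j\in T}I_j$. For $g\subseteq V$ let
$$T(g)=\{j: g\cap P_j\neq\varnothing\},$$
and write $T(v)$ for $T(\{v\})$. Then $T(V)=\{1,\dots,k\}$ and $T(g_i)=\{1,\dots,k\}\setminus\{i\}$.

Set $J_v=I_{T(v)}\cup\{*\}$, where $*$ is a new symbol, and define
$$\varphi_g:I_{T(g)}\to E_g,\qquad \varphi_g(z)=\bigl(z|T(v)\bigr)_{v\in g}.$$
This map is injective because $T(g)=\bigcup_{v\in g}T(v)$. Call the cells in its image *coherent*. A cell is coherent exactly when it contains no $*$ and any two of its coordinates $u,v$ agree on $T(u)\cap T(v)$.

We claim that a cell of $E_V$ is coherent if its restrictions to all sets of $S$ are coherent. It contains no $*$, because every index lies in some set. Two adjacent indices of $P_j$ lie in a common set, so their values have the same $j$th component. Since $P_j$ is connected, all its indices have the same $j$th component. This proves the claim.

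*Data.* On incoherent cells of constraint sets put $a_g=b_g=0$. On a coherent cell $\varphi_g(z)$ use the following values.

— If $g=g_i$, put $a_g=b_g=r_i(z)$.

— If $g$ is any other exact set, hollowness provides an $i\notin T(g)$. Fix such an $i$ and put $a_g=r_i^{T(g)}(z)$.

— If $g$ is any other bounded set, put $a_g=0$ and let $b_g$ be the sum of the entries of $r_1$.

For every cost set, put $c_g=0$ on coherent cells and $c_g=1$ on incoherent cells.

*Correspondence.* For a table $y$ on $I_1\times\dots\times I_k$, let $x$ equal $y(z)$ at $\varphi_V(z)$ and vanish on incoherent cells. Since $\varphi_V(z)|g=\varphi_g(z|T(g))$, the margin $x^g$ vanishes on incoherent cells, and
$$x^g(\varphi_g(z))=y^{T(g)}(z),\qquad z\in I_{T(g)}.\tag{A.2}$$
If $y$ solves (5), it follows that $x$ is feasible and has cost zero.

Conversely, let $x$ be feasible with cost zero. A cell of positive mass has a coherent restriction to each constraint set, by the zero upper bounds. It has a coherent restriction to each cost set, because the cost is zero. By the claim it is coherent. So $x$ arises from a unique table $y$, and (A.2) for $g_1,\dots,g_k$ shows that $y$ solves (5).

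Thus deleting the incoherent coordinates is a bijection from the feasible solutions of cost zero onto the solutions of (5), and it preserves integrality in both directions. For fixed $S$, the size of the problem and its numbers are polynomially bounded in the size and the numbers of (5). Theorem B now gives universality, and Theorem A gives strong NP-hardness. ∎

**Proof of Theorem 1.** *(a) implies (b).* By Lemma 5, a piece with an asteroidal triple has a hollow family. By Lemma 4(i), so does $S$.

*(b) implies (c).* By Lemmas 3 and 2, the class of each piece is flow reducible. If a deletion detects infeasibility, output a fixed infeasible flow problem. Otherwise take the disjoint union of the networks of the pieces and apply Lemma 4(ii). The numbers of deletions, layers and applications of Lemma 1 depend only on $S$, and each requires $O(n)$ operations.

*(c) implies (d).* A feasible flow problem has an integer optimal circulation, which converts into an integer optimal table. Computing it solves $W_Z(S)$ in polynomial time.

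*(d) implies (a).* Suppose (a) fails. By Lemma 6, $W(S)$ is universal and $W_Z(S)$ is strongly NP-hard. Apply universality to $Q=\{y\ge0:2y=1\}$. The resulting problem has optimal value zero and no integer solution of that value, so (d) fails.

It remains to test (b). The pieces are computed in polynomial time. Three constraint sets of a piece form an asteroidal triple exactly when, after the indices of any one of them are removed from its graph, some component meets both of the others. This is checked in polynomial time. ∎

**Proof of Corollary 1.** Without exact sets, $S$ is its own only piece, so the first assertion is condition (b). By Lemma 3, this condition is equivalent to the existence of a layering.

Let also $\mathcal C=\varnothing$. An order of the stated kind is itself a layering. Conversely, selecting one occurrence of each constraint set from a layering gives such an order. If no such order exists, the problems of Lemma 6 have no costs, so integer feasibility is strongly NP-hard. It belongs to NP because a feasible integer table has polynomial encoding length. ∎

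**Proof of Corollary 2.** For the structure (4), the graph is complete. The sets of an asteroidal triple are pairwise incomparable, since $g_j$ meets $P_i$ and $g_i$ does not. Conversely, three pairwise incomparable sets form an asteroidal triple with $P_i=V\setminus g_i$.

Complementation preserves incomparability. By Dilworth's theorem [17], $M$ has no three pairwise incomparable members exactly when it is 2-nested. Now apply Corollary 1 and Theorem 1. A reduction in the sense of [5] would turn an integer optimal flow into an integer optimal table, so it cannot exist when (d) fails. ∎

**Proof of Theorem 2.** *The polynomial case.* Compute the pieces and their layerings (A.1) by Lemmas 4 and 3. In the network of Lemma 2, assign each constraint set to its term $g_i$.

Arcs of layer $q_i$ whose cells agree on $g_i\cup g_{i+1}$ are parallel and have bounds $[0,\beta]$. The total flow through a layer is at most $\beta$, so it suffices to keep one cheapest arc from each such group. Every layer then has at most $(\max_l|J_l|)^{2\rho}$ arcs.

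Finding a cheapest arc means minimizing a sum of cost terms over the indices of $D_i$, with the other indices fixed. The interaction graph of these terms is a subgraph of $G(S)$. The minimum is therefore found in polynomial time by dynamic programming on a tree decomposition of bounded width [18, 19].

Solve the resulting flow problems in integers, and combine the tables by Lemma 1, storing only nonzero entries. The north-west corner rule runs in polynomial time on such lists. The number of stored entries never exceeds the total number of arcs, so the whole algorithm is polynomial.

*The remaining cases.* If some $S\in\mathcal S$ has a hollow family, a polynomial algorithm gives P = NP by Theorem 1, and hence FPT = W[1]. Suppose then that no structure has one and that the treewidth is unbounded.

For $S\in\mathcal S$, let $g^0$ be its first constraint set. Let $X$ be the union of $g^0$ and all exact sets, and put $G'(S)=G(S)-X$. We show that these graphs also have unbounded treewidth.

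Each splitting is along a clique, so the graph of some piece has the same treewidth as $G(S)$. Let $V'$ be the index set of that piece. The piece has at most two exact sets. Indeed, it is reduced, so three exact sets $e_i$ and the sets $P_i=V'\setminus e_i$ would form an asteroidal triple, contrary to (b). Lemma 4(i) now gives $|X\cap V'|\le3\rho$. Hence
$$\operatorname{tw}G'(S)\ge\operatorname{tw}G(S)-3\rho .$$

We use Grohe's theorem [20], in the form stated in [21]: *if a recursively enumerable class of graphs has unbounded treewidth, then binary constraint satisfaction with constraint graphs in this class, parameterized by the number of variables, is not fixed-parameter tractable unless FPT = W[1].*

Take a constraint satisfaction instance whose graph is of the form $G'(S)$. Find such an $S$ by enumerating $\mathcal S$, in time depending only on the graph. Give each index of $X$ a single value, and give the other indices the domain of the instance. Prescribe the value $1$ on the single cell of $g^0$ and of each exact set.

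Call a cell on $g$ *bad* if it violates a constraint all of whose variables lie in $g$. For the other bounded sets, use bounds $[0,0]$ on bad cells and $[0,1]$ elsewhere. For cost sets, use cost $1$ on bad cells and $0$ elsewhere. Each array has polynomial size, because its set has at most $\rho$ elements.

An integer feasible table is one unit of mass in one cell, that is, an assignment of the variables. Every vertex and edge of $G'(S)$ lies in a cost set or in a bounded set other than $g^0$. Therefore an integer solution of cost zero exists exactly when the instance is satisfiable. A polynomial algorithm for $\mathcal S$ would make this constraint satisfaction problem fixed-parameter tractable, and so FPT = W[1]. ∎

## REFERENCES

1. Irving, R.W. and Jerrum, M.R., Three-Dimensional Statistical Data Security Problems, *SIAM J. Comput.*, 1994, vol. 23, no. 1, pp. 170–184.
2. De Loera, J. and Onn, S., The Complexity of Three-Way Statistical Tables, *SIAM J. Comput.*, 2004, vol. 33, no. 4, pp. 819–836.
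3. De Loera, J.A. and Onn, S., All Linear and Integer Programs Are Slim 3-Way Transportation Programs, *SIAM J. Optim.*, 2006, vol. 17, no. 3, pp. 806–821.
4. Afraimovich, L.G. and Prilutskii, M.Kh., Multiindex Resource Distributions for Hierarchical Systems, *Autom. Remote Control*, 2006, no. 6, pp. 1007–1016.
5. Afraimovich, L.G., Three-Index Linear Programs with Nested Structure, *Autom. Remote Control*, 2011, vol. 72, no. 8, pp. 1679–1689.
6. Afraimovich, L.G., Multiindex Transportation Problems with 2-Embedded Structure, *Autom. Remote Control*, 2013, vol. 74, no. 1, pp. 90–104.
7. Afraimovich, L.G., Multi-Index Transport Problems with Decomposition Structure, *Autom. Remote Control*, 2012, vol. 73, no. 1, pp. 118–133.
8. Afraimovich, L.G., A Heuristic Method for Solving Integer-Valued Decompositional Multiindex Problems, *Autom. Remote Control*, 2014, vol. 75, no. 8, pp. 1357–1368.
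9. Atserias, A. and Kolaitis, Ph.G., Structure and Complexity of Bag Consistency, *Proc. ACM PODS*, 2021; arXiv:2012.12126.
10. Lin, T., Ho, N., Cuturi, M., and Jordan, M.I., On the Complexity of Approximating Multimarginal Optimal Transport, *J. Mach. Learn. Res.*, 2022, vol. 23; arXiv:1910.00152.
11. Altschuler, J.M. and Boix-Adserà, E., Polynomial-Time Algorithms for Multimarginal Optimal Transport Problems with Structure, *Math. Program.*, 2023, vol. 199; arXiv:2008.03006.
12. Lekkerkerker, C.G. and Boland, J.Ch., Representation of a Finite Graph by a Set of Intervals on the Real Line, *Fund. Math.*, 1962, vol. 51, pp. 45–64.
13. Tucker, A., A Structure Theorem for the Consecutive 1's Property, *J. Combin. Theory, Ser. B*, 1972, vol. 12, no. 2, pp. 153–162.
14. Tarjan, R.E., Decomposition by Clique Separators, *Discrete Math.*, 1985, vol. 55, no. 2, pp. 221–232.
15. Ahuja, R.K., Magnanti, T.L., and Orlin, J.B., *Network Flows: Theory, Algorithms, and Applications*, Prentice Hall, 1993.
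16. Booth, K.S. and Lueker, G.S., Testing for the Consecutive Ones Property, Interval Graphs, and Graph Planarity Using PQ-Tree Algorithms, *J. Comput. Syst. Sci.*, 1976, vol. 13, no. 3, pp. 335–379.
17. Dilworth, R.P., A Decomposition Theorem for Partially Ordered Sets, *Ann. Math.*, 1950, vol. 51, no. 1, pp. 161–166.
18. Bertelè, U. and Brioschi, F., *Nonserial Dynamic Programming*, New York: Academic Press, 1972.
19. Bodlaender, H.L., A Linear-Time Algorithm for Finding Tree-Decompositions of Small Treewidth, *SIAM J. Comput.*, 1996, vol. 25, no. 6, pp. 1305–1317.
20. Grohe, M., The Complexity of Homomorphism and Constraint Satisfaction Problems Seen from the Other Side, *J. ACM*, 2007, vol. 54, no. 1, article 1.
21. Marx, D., Can You Beat Treewidth?, *Theory Comput.*, 2010, vol. 6, pp. 85–112.
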